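# Exact Convergence Rates of Subgradient Projection Algorithms Based on Weight-Balancing over Switching Directed Graphs

Claude

*Autonomous unpublished manuscript*

Weight-balancing lets agents run the distributed subgradient projection iteration over a directed graph without the division used by push-sum. We ask how fast this iteration can be when the graph changes, if the weights and step-sizes are chosen in the best causal way. For every fixed number $N\ge3$ of agents, we determine the answer up to constant factors. With $S\ge1$ changes of graph in $\Gamma$ iterations, the best worst-case error for convex costs is $\Theta(S^{1/4}/\sqrt\Gamma)$. Under unrestricted switching it is $\Theta(\Gamma^{-1/4})$, and it is $\Theta(\Gamma^{-1/3})$ for strongly convex costs. A local rule attains these rates. The lower bounds need only three dimensions, exact gradients, and one moving link, and they hold even if the agents know all costs and choose arbitrary edge weights. Without the constraint, another local rule attains $O(\sqrt{\ln\Gamma/\Gamma})$, so the loss comes from the combination of switching and projection.

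## 1. Introduction

In the distributed subgradient projection method, each agent mixes its estimate with those of its neighbors, takes a subgradient step, and projects onto a common constraint set [1]. The classical analysis needs doubly stochastic mixing matrices. Over a directed graph, the senders can enforce the column sums, but no agent controls both sets of sums.

One remedy is push-sum [2, 3], which divides by an auxiliary variable. It gives the rate $O(1/\sqrt\Gamma)$ over time-varying directed graphs, both without constraints [4] and with them [5]. A second remedy is weight-balancing, which keeps the original iteration and adjusts the weights until the row sums are also correct. Makhdoumi and Ozdaglar [6] proved the rate $O(\ln\Gamma/\sqrt\Gamma)$ for unconstrained problems on a fixed graph, and remarked that an extension to time-varying graphs is possible. Zhu et al. [7] added projection, noise, and time-varying graphs. They stated the rates $O(\ln\Gamma/\sqrt\Gamma)$ for convex costs and $O(\ln\Gamma/\Gamma)$ for strongly convex costs.

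However, the balancing weights change with the graph, and the agents must choose their weights before they know the new graph. The analysis in [7] overlooks this point, and its convergence theorem fails on three agents (Example 16). This raises a question about the whole approach. *What is the best rate that any causal choice of weights and step-sizes can give, and how does it depend on the number of changes?* To our knowledge, this has not been studied. Our contributions are as follows.

- (i) We prove lower bounds of order $S^{1/4}/\sqrt\Gamma$ for convex costs with $S$ switches, and $\Gamma^{-1/3}$ for strongly convex costs with unrestricted switching. They cover all causal rules, including centralized, randomized, and cost-dependent ones. Thus weight-balancing needs order $\varepsilon^{-4}$ iterations where push-sum needs order $\varepsilon^{-2}$.
- (ii) We give a local rule that matches both bounds, with no logarithmic factor. With suitable diminishing step-sizes it also converges almost surely.
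- (iii) We show that neither switching alone nor projection alone changes the exponent $1/2$.

The closest upper bounds come from a different problem. For noisy links, a vanishing consensus gain was used in [8]. Doan, Maguluri, and Romberg [9] obtained the exponents $1/4$ and $1/3$, up to logarithms, under random quantization on a fixed undirected graph. We borrow their two-time-scale schedules. Our perturbation does not have mean zero, so we treat it with a perturbed Lyapunov function in the sense of [10]. Our lower bound also shows that these exponents are optimal for the projected method under bounded additive link noise (Example 17). A different cost of time variation appears in [11], where Push-Pull loses its linear speedup in $N$ but keeps the exponent $1/2$.

*Organization.* Section 2 gives the model and the weight rules. Section 3 states the results, and Section 4 proves them. Section 5 contains two examples, and Section 6 concludes.

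*Notation.* Vectors in $\mathbb R^d$ are bold, and $\mathbf u^{(k)}$ is the $k$th coordinate of $\mathbf u$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the 1-norm, $\mathbf 1$ for the all-ones vector, $\Pi$ for Euclidean projection, and $x_+=\max\{x,0\}$. When the round $\tau$ is omitted, a superscript $+$ refers to round $\tau+1$. The constants $c,C>0$ depend only on $N$ and may change from line to line.

## 2. Problem Setup, Weight Rules, and Assumptions

In round $\tau=0,1,\dots$, the agents $1,\dots,N$, where $N\ge2$, communicate over a directed graph $\mathcal G(\tau)$ without self-loops. An edge $(j,i)$ carries messages from $j$ to $i$. Agent $i$ has in-neighbors $\mathcal N_i^{\rm in}(\tau)$ and knows its out-degree $d_i(\tau)$. A *switch* is a round $1\le\tau<\Gamma$ with $\mathcal G(\tau)\ne\mathcal G(\tau-1)$. The problem is

$$
\text{minimize } g(\mathbf u)=\sum_{i=1}^N g_i(\mathbf u)\quad\text{subject to }\mathbf u\in\mathcal U, \tag{1}
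$$

and its optimal value is $g^*$. We study the iteration

$$
\mathbf u_i(\tau+1)=\Pi_{\mathcal U}\Big[\sum_j W_{ij}(\tau)\mathbf u_j(\tau)-\alpha_i(\tau)\mathbf s_i(\tau)\Big]. \tag{2}
$$

Here $\alpha_i(\tau)\ge0$, and $W(\tau)$ is nonnegative and column stochastic. For $i\neq j$, we require $W_{ij}(\tau)=0$ unless $(j,i)$ is an edge. The algorithms of [6, 7] use a common step-size and *node weights*:

$$
W_{ij}=w_j\quad(j\in\mathcal N_i^{\rm in}),\qquad W_{ii}=1-d_iw_i. \tag{3}
$$

*Definition 1* (imbalance). The imbalance of $W$ is the zero-sum vector $b(W)=W\mathbf 1-\mathbf 1$. For node weights, $b_i=\sum_{j\in\mathcal N_i^{\rm in}}w_j-d_iw_i$. A nonzero vector $w\ge0$ *balances* the graph if all these numbers vanish.

*Assumption 2.* Every $\mathcal G(\tau)$ is strongly connected.

*Assumption 3.* The set $\mathcal U$ is a closed convex subset of the unit ball and contains the initial points. Each $g_i$ is convex and 1-Lipschitz on $\mathcal U$.

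*Assumption 4.* Let $\mathcal F_\tau$ be the history before round $\tau$. Then $\mathbb E[\mathbf s_i(\tau)\mid\mathcal F_\tau]\in\partial g_i(\mathbf u_i(\tau))$ and $\mathbb E[\|\mathbf s_i(\tau)\|^2\mid\mathcal F_\tau]\le1$.

Other radii and Lipschitz constants follow by scaling. The weight recursion of [6, 7] is

$$
w_i(\tau+1)=\frac{w_i(\tau)}2+\frac1{2d_i(\tau)}\sum_{j\in\mathcal N_i^{\rm in}(\tau)}w_j(\tau). \tag{4}
$$

We replace it by the following rule, with $m_i(0)=1/N$ and a gain $0<\beta(\tau)\le1/3$:

$$
w_i(\tau)=\beta(\tau)\frac{m_i(\tau)}{2d_i(\tau)},\qquad
m_i(\tau+1)=\frac{m_i(\tau)}2+\sum_{j\in\mathcal N_i^{\rm in}(\tau)}\frac{m_j(\tau)}{2d_j(\tau)}. \tag{5}
$$

The vector $m$ is the mass of lazy push-sum [2, 3], but no estimate is divided by it. If the gain and the out-degrees are constant, (5) reduces to (4).

For the lower bounds, we give the agents far more freedom.

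*Definition 5* (causal rules). Let every $\mathcal G(\tau)$ be one of two strongly connected graphs $\mathcal G^0,\mathcal G^1$. We consider two settings.

- (A) *Node weights.* The graphs have the same out-degrees, and no vector balances both. The rule chooses $w(\tau)$, with $0\le d_iw_i(\tau)\le1$, before seeing $\mathcal G(\tau)$.
- (B) *Edge weights.* The graphs differ only in the single outgoing edge of agent 1, which is $(1,2)$ in $\mathcal G^0$ and $(1,3)$ in $\mathcal G^1$. Each agent $j$ sees its own current out-neighbors and then chooses column $j$ of $W(\tau)$.

In both settings, the choices may depend on the whole problem, the horizon, all earlier graphs, all iterates so far, and random seeds. The step-sizes may also depend on $\mathcal G(\tau)$.

For every $N\ge3$, a pair as in (B) is obtained by letting agents $2,\dots,N$ send to everyone else. This pair also satisfies (A). Indeed, balance at agent 2 in both graphs forces $w_1=0$, and balance at agent 1 then forces $w=0$. Rule (5) is causal in both settings.

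## 3. Main Results

Theorems 6–8 concern (2), (3), and (5), with a common step-size $\alpha(\tau)$, under Assumptions 2–4. The graph sequence is arbitrary, fixed in advance, and unknown to the agents.

**Theorem 6.** *Let $\alpha(\tau)\in(0,1]$ be nonincreasing, with $\sum\alpha(\tau)=\infty$ and $\sum\alpha(\tau)^{4/3}<\infty$. Let $\beta(\tau)=\alpha(\tau)^{2/3}/3$. Then, with probability 1, all $\mathbf u_i(\tau)$ converge to a common solution of (1).*

**Theorem 7.** *Let each $g_i$ be $\sigma$-strongly convex on $\mathcal U$, where $0<\sigma\le1$. Take*
$$
\alpha(\tau)=\frac6{\sigma(\tau+1)},\qquad \beta(\tau)=\frac13\min\{1,(\sigma(\tau+1))^{-2/3}\}.
$$
*Then, for all $i$ and $\Gamma\ge1$,*

$$
\mathbb E\,g\Big(\frac2{\Gamma(\Gamma+1)}\sum_{\tau=1}^\Gamma\tau\,\mathbf u_i(\tau)\Big)-g^*\le\frac C{(\sigma\Gamma)^{1/3}}. \tag{6}
$$

**Theorem 8.** *Suppose there are at most $S$ switches. Take the constants $\beta=1/(3\sqrt{1+S})$ and $\alpha=\sqrt{\beta/\Gamma}$. Then, for all $i$,*

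$$
\mathbb E\,g\Big(\frac1\Gamma\sum_{\tau=0}^{\Gamma-1}\mathbf u_i(\tau)\Big)-g^*\le C\,\frac{(1+S)^{1/4}}{\sqrt\Gamma}. \tag{7}
$$

A fixed graph gives $O(\Gamma^{-1/2})$. The choice $S=\Gamma$ is always valid and gives $O(\Gamma^{-1/4})$. Our principal result is that no causal rule improves on (6) or (7). Write $\bar{\mathbf u}=\frac1N\sum_i\mathbf u_i$.

**Theorem 9.** *Consider either setting of Definition 5, and let $1\le S\le\Gamma$. Choose $\mathcal G(0)$ uniformly from the two graphs, and switch independently in each later round with probability $p=S/(4\Gamma)$.*

*(a) There is a problem in $\mathbb R^3$, depending only on $N,S,\Gamma$, with linear costs and exact gradients, which satisfies Assumptions 3 and 4 and has the following property. For every causal rule, with probability at least $1/2$, there are at most $S$ switches and*

$$
g(\mathbf u)-g^*\ge c\,\frac{S^{1/4}}{\sqrt\Gamma}\qquad\text{for all }\mathbf u\in\operatorname{conv}\{\bar{\mathbf u}(0),\dots,\bar{\mathbf u}(\Gamma)\}. \tag{8}
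$$

*(b) Let $0<\sigma\le1$ and $S=\Gamma\ge\sigma^{-4}$. Then the same holds for a problem with $\sigma$-strongly convex quadratic costs, with the lower bound $c(\sigma\Gamma)^{-1/3}$.*

Suppose the agents output their last iterates, or time averages with any common coefficients, even ones chosen in hindsight. By convexity, their mean error obeys the same lower bound. By averaging, each rule has a fixed graph sequence with at most $S$ switches on which this happens with probability at least $1/2$. Hence Theorem 9 matches Theorems 7 and 8.

The condition in (A) that no vector balances both graphs cannot be dropped. A small multiple of such a vector makes both matrices doubly stochastic, which is the classical case [1]. The constraint cannot be dropped either.

**Theorem 10.** *Let Assumptions 2 and 4 hold, let $\mathcal U=\mathbb R^d$, and let each $g_i$ be convex and 1-Lipschitz. Suppose the initial points and some minimizer lie in the unit ball. For every $\Gamma\ge2$, there is a local choice of node weights and a common step-size schedule such that, on every graph sequence, a time average of each agent's iterates up to time $\Gamma$ has expected error at most $C\sqrt{\ln\Gamma/\Gamma}$.*

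## 4. Analysis of Convergence Results

We first derive a basic iteration relation, which yields Theorems 6–8. We then construct the hard problems for Theorem 9, and finally treat the unconstrained case.

Let $P(\tau)$ be the matrix (3) with $w_i=1/(2d_i(\tau))$, so that $m^+=Pm$. Put $\theta=(2N)^{-N}$ and $b(\tau)=b(W(\tau))$. Part (a) of the next lemma is standard; see [3].

**Lemma 11.** *Under Assumption 2, the following hold.*

*(a) Every product of $N$ consecutive matrices $P(\tau)$ has all entries at least $\theta$. It multiplies the 1-norm of any zero-sum vector by at most $1-\theta$.*

*(b) Under (5), $m$ is a probability vector with entries at least $\theta$. Moreover, $b=\beta(m^+-m)$ and $\|m^+-m\|_1\le1$.*

*(c) With at most $S$ switches, $V:=\sum_{\tau<\Gamma}\|m(\tau+1)-m(\tau)\|_1\le(1+S)N/\theta$.*

*Proof.* (a) Each factor has a positive diagonal, and its positive entries are at least $1/(2N)$. By strong connectivity, the support of each column of the product grows with every factor until it is full. Subtracting $\theta\mathbf 1\mathbf 1^\top$ from the product leaves a nonnegative matrix with column sums $1-N\theta$. This gives the contraction.

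(b) Use (a) for $\tau\ge N$, and $m_i(\tau)\ge2^{-\tau}/N$ for $\tau<N$. Also $b=\beta(P-I)m$, and each column of $P-I$ has 1-norm equal to 1.

(c) While the graph is constant, each increment of $m$ is $P$ times the previous one. By (a) and (b), each of the at most $1+S$ constant stretches contributes at most $N/\theta$. ∎

Fix a minimizer $\mathbf u^*$, and define
$$
X=\sum_i\|\mathbf u_i-\mathbf u^*\|^2,\quad q_i=\|\mathbf u_i\|^2,\quad D=\max_{i,j}\|\mathbf u_i-\mathbf u_j\|,\quad \Delta=\max_ig(\mathbf u_i)-g^*.
$$
The imbalance changes $X$ to first order in $\beta$. We cancel this change with a correction term.

**Lemma 12** (basic iteration relation). *Use rule (5) with a common step-size, under Assumptions 2–4. Let $\eta(\tau)\in\mathbb R^N$ be any deterministic zero-sum vectors. Put $\Psi=X-\eta^\top q$, $r=b+\eta-\eta^+$, and*

$$
\omega=\|b\|_1^2+\|b\|_1\|\eta^+\|_1+\beta\|\eta^+\|_1^2+\|r\|_1^2/\beta. \tag{9}
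$$

*Then*

$$
\mathbb E[\Psi^+\mid\mathcal F_\tau]\le\Psi-2\alpha\Delta-c\beta D^2+C(\alpha^2/\beta+\omega). \tag{10}
$$

*Proof.* Define
$$
\mathbf v_i=\sum_jW_{ij}\mathbf u_j,\qquad \mathbf a_i=\sum_{j\in\mathcal N_i^{\rm in}}w_j(\mathbf u_j-\mathbf u_i),\qquad Q=\sum_{(j,i)}w_j\|\mathbf u_j-\mathbf u_i\|^2,
$$
where the last sum runs over the current edges. Then $\mathbf v_i-\mathbf u_i=\mathbf a_i+b_i\mathbf u_i$. Since $\sum_jw_j\le\beta/2$ and $w_j\ge\beta\theta/(2N)$, the triangle and Cauchy–Schwarz inequalities give

$$
\|\mathbf a_i\|\le\frac{\beta D}2,\qquad\sum_i\|\mathbf a_i\|^2\le\frac{\beta Q}2,\qquad Q\ge\frac{\beta\theta D^2}{2N^2}. \tag{11}
$$

The last bound uses a directed path between two agents whose estimates are at distance $D$. Column stochasticity gives $\sum_i(\mathbf v_i-\mathbf u_i)=0$. Therefore,

$$
2\sum_i(\mathbf u_i-\mathbf u^*)^\top(\mathbf v_i-\mathbf u_i)=\sum_{(j,i)}w_j(q_j-q_i)-Q+2b^\top q=b^\top q-Q. \tag{12}
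$$

By convexity and Lipschitz continuity,
$$
\sum_i\mathbb E[\mathbf s_i\mid\mathcal F_\tau]^\top(\mathbf u_i-\mathbf u^*)\ge\sum_ig_i(\mathbf u_i)-g^*\ge\Delta-ND.
$$
The projection is nonexpansive, so $X^+\le\sum_i\|\mathbf v_i-\alpha\mathbf s_i-\mathbf u^*\|^2$. Expanding around $\mathbf u_i-\mathbf u^*$, we obtain

$$
\mathbb E[X^+\mid\mathcal F_\tau]\le X+b^\top q-Q-2\alpha(\Delta-ND)+3\Big(\frac{\beta Q}2+\|b\|_1^2+N\alpha^2\Big). \tag{13}
$$

For the correction term, we use the identity
$$
b^\top q+\eta^\top q-(\eta^+)^\top q^+=r^\top q-(\eta^+)^\top(q^+-q).
$$
Since $r$ has zero sum and $|q_i-q_j|\le2D$, we have $|r^\top q|\le\|r\|_1D$. Since $\mathbf u_i\in\mathcal U$, nonexpansiveness also gives
$$
\mathbb E[|q_i^+-q_i|\mid\mathcal F_\tau]\le2\,\mathbb E[\|\mathbf u_i^+-\mathbf u_i\|\mid\mathcal F_\tau]\le\beta D+2\|b\|_1+2\alpha.
$$
Combining these bounds with (13) and $\beta\le1/3$ yields
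$$
\begin{aligned}
\mathbb E[\Psi^+\mid\mathcal F_\tau]\le{}&\Psi-2\alpha\Delta-Q/2+D\big(2N\alpha+\|r\|_1+\beta\|\eta^+\|_1\big)\\
&+3\|b\|_1^2+3N\alpha^2+2\|\eta^+\|_1(\|b\|_1+\alpha).
\end{aligned}
$$
By (11) and Young's inequality, the term linear in $D$ is at most $Q/4+C(\alpha^2/\beta+\omega)$. Finally, $2\alpha\|\eta^+\|_1\le\alpha^2/\beta+\beta\|\eta^+\|_1^2$ and $Q/4\ge c\beta D^2$. This proves (10). ∎

In the next two proofs, $\beta$ is nonincreasing, and we take $\eta=\beta(m-\mathbf 1/N)$. Then $\|\eta\|_1\le2\beta$ and $r=(\beta-\beta^+)(m^+-\mathbf 1/N)$. Hence

$$
\omega\le5\beta^2+4(\beta-\beta^+)^2/\beta. \tag{14}
$$

*Proof of Theorem 6.* We use the following case of the Robbins–Siegmund theorem [12]. Suppose nonnegative adapted sequences satisfy $\mathbb E[A_{\tau+1}\mid\mathcal F_\tau]\le A_\tau-B_\tau+\epsilon_\tau$, where the constants $\epsilon_\tau\ge0$ are summable. Then, almost surely, $A_\tau$ converges and $\sum B_\tau<\infty$.

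Here $\Psi+1\ge0$. By (14), $\alpha^2/\beta+\omega\le4\alpha^{4/3}+4(\beta-\beta^+)$, which is summable. Thus, almost surely, $\Psi$ converges and $\sum(\alpha\Delta+\beta D^2)<\infty$. Since $\eta\to0$, the sequence $X$ also converges. This holds simultaneously for a countable dense set of minimizers. It then holds for all minimizers, because $\sqrt X$ is $\sqrt N$-Lipschitz in $\mathbf u^*$.

Since $\beta\ge\alpha/3$ and $\sum\alpha=\infty$, we have $\Delta+D^2\to0$ along a subsequence. By compactness, all iterates converge to one minimizer along a further subsequence. For this minimizer, the limit of $X$ is zero. ∎

*Proof of Theorem 7.* We have $\beta-\beta^+\le\beta/(\tau+1)$ and $(\tau+1)^{-2}\le3\beta$. So (14) gives $\omega\le17\beta^2$. Strong convexity gives $\Delta\ge\sigma X/2$. Also, since $D^2\le2X$,
$$
|\eta^\top q|\le2\beta D\le X/2+4\beta^2.
$$
It follows that $\Psi\ge-4\beta^2$ and $\alpha\Delta\ge\frac2{\tau+1}(\Psi-4\beta^2)$. Apply the latter bound to half of the term $2\alpha\Delta$ in (10). With $t=\sigma(\tau+1)$, this gives
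$$
\mathbb E\Psi(\tau+1)\le\frac{\tau-1}{\tau+1}\mathbb E\Psi(\tau)-\alpha(\tau)\mathbb E\Delta(\tau)+C(t^{-2}+t^{-4/3}).
$$
As in [13], we multiply by $\tau(\tau+1)$ and sum over $1\le\tau\le\Gamma$. The terms in $\Psi$ telescope, and $\Psi(\Gamma+1)\ge-(\sigma\Gamma)^{-4/3}$. Hence
$$
\frac6\sigma\sum_{\tau=1}^\Gamma\tau\,\mathbb E\Delta(\tau)\le C\big(\sigma^{-2}\Gamma+\sigma^{-4/3}\Gamma^{5/3}\big).
$$
By convexity, the left side of (6) is at most $C((\sigma\Gamma)^{-1}+(\sigma\Gamma)^{-1/3})$. This proves (6) when $\sigma\Gamma\ge1$. Otherwise, (6) holds because the error never exceeds $2N$. ∎

*Proof of Theorem 8.* To benefit from having few switches, we let the correction forget old imbalance. Set $\eta(0)=0$ and $\eta^+=(1-\beta)\eta+b$, so that $r=\beta\eta$.

By induction, $\eta=\beta(m-\tilde m)$, where $\tilde m(0)=m(0)$ and $\tilde m^+=(1-\beta)\tilde m+\beta m$. Since $\tilde m$ is a probability vector, $\|\eta\|_1\le2\beta$. Unrolling the recursion for $\eta$ gives
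$$
\sum_{\tau\le\Gamma}\|\eta(\tau)\|_1\le\frac1\beta\sum_{\tau<\Gamma}\|b(\tau)\|_1=V.
$$
Together with $\|b\|_1\le\beta$, this bounds the four terms of (9) and gives $\sum_{\tau<\Gamma}\omega(\tau)\le7\beta^2V$. By Lemma 11(c), the right side is at most $C$.

Now sum (10), using $|\Psi|\le4N+1$ and $\Gamma\alpha^2/\beta=1$. We obtain
$$
\frac1\Gamma\sum_{\tau<\Gamma}\mathbb E\Delta(\tau)\le\frac C{\alpha\Gamma}=\frac C{\sqrt{\beta\Gamma}}.
$$
Convexity of $g$ gives (7). ∎

We turn to the lower bound. The *exchange* between agent 1 and the other agents is
$$
\phi(W)=\sum_{j\ne1}(W_{1j}+W_{j1})\le N.
$$
Given its seeds and the history, a causal rule determines the matrices $W^0,W^1$ that it would use on the two graphs. The next lemma shows that it cannot obtain exchange without risking a proportional imbalance.

**Lemma 13.** *There is a constant $0<\kappa\le1/(16\sqrt N)$, depending only on $N$, such that in both settings*

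$$
\max_{k=0,1}\|b(W^k)\|_1\ge\kappa\max_{k=0,1}\phi(W^k). \tag{15}
$$

*Proof.* Let $B$ be the left side. In setting (A), $B$ is a continuous, positively homogeneous function of $w$. It is positive on the compact set $\{w\ge0:\sum_id_iw_i=1\}$. Also $\phi(W^k)\le\sum_id_iw_i$, and there are finitely many pairs of graphs on $N$ agents. This proves (15) in setting (A).

In setting (B), the matrices differ only in column 1. Put $a^0=W^0_{21}$ and $a^1=W^1_{31}$. Then $a^0=b_2(W^0)-b_2(W^1)\le2B$, and likewise $a^1\le2B$. Thus $\phi(W^k)=b_1(W^k)+2a^k\le5B$. Finally, decrease $\kappa$ if necessary. ∎

The constraint set of the hard problems is a thin pyramid whose apex is optimal. The costs press agent 1 against one wall and the other agents against the opposite wall. Because these walls slope, sustained progress toward the apex requires exchange. The resulting imbalance drives the agents through the remaining two walls, and projection then moves them away from the apex.

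For parameters $\rho,R>0$ specified below, put

$$
\delta=(NS)^{-1/2},\qquad\gamma=\sqrt{p\rho\delta/4},\qquad
\mathcal K=\{(h,y,z):|y|\le\gamma h,\ |z|\le\delta h,\ h\le1\}. \tag{16}
$$

Let $\mathbf u^*=(0,0,1/2)$ and $\mathcal U=\mathbf u^*+R\mathcal K$. All agents start at $\mathbf u^*+R(1,0,0)$. Set $\chi_1=1$ and $\nu_1=1/2$. For $i\ge2$, set $\chi_i=-1$ and $\nu_i=1/(2(N-1))$. Then $\sum_i\nu_i\chi_i=0$ and $\nu_i\ge1/(2N)$. Write $c_0=(\kappa/(8\sqrt N))^{1/2}$.

For part (a), take $\rho=2\kappa$ and $R=1/4$. Then $\gamma=c_0S^{1/4}\Gamma^{-1/2}$. The costs are
$$
g_i(\mathbf u)=-\nu_i\chi_i\mathbf u^{(2)}+\frac\gamma{2N}\mathbf u^{(1)},\qquad\text{so that}\quad g(\mathbf u)=\frac\gamma2\mathbf u^{(1)}.
$$

For part (b), take $\rho=2\kappa(\sigma^4\Gamma)^{1/6}$ and $R=\gamma/(8N\sigma)$. Then $\gamma=c_0\sigma^{1/3}\Gamma^{-1/6}$ and $R=\frac{c_0}{8N}(\sigma^4\Gamma)^{-1/6}$. The costs are
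$$
g_i(\mathbf u)=-\nu_i\chi_i\mathbf u^{(2)}+\frac\sigma2\|\mathbf u-\mathbf u^*\|^2,\qquad\text{so that}\quad g(\mathbf u)=\frac{N\sigma}2\|\mathbf u-\mathbf u^*\|^2.
$$

In both cases, $g^*=g(\mathbf u^*)=0$ and

$$
\gamma\le\tfrac12,\qquad\delta\le1,\qquad R\le\tfrac14,\qquad2R\rho\le\kappa,\qquad\rho\le\frac{S^{1/6}}{8\sqrt N}. \tag{17}
$$

Points of $\mathcal K$ have norm at most $3/2$. Hence $\mathcal U$ lies in the unit ball, and all gradients have norm at most 1 on $\mathcal U$. Moreover, $\mathbf s=\nabla g_i(\mathbf u)$ satisfies

$$
|\mathbf s^{(1)}|+|\mathbf s^{(3)}|\le-\gamma\chi_i\mathbf s^{(2)}\qquad(\mathbf u\in\mathcal U). \tag{18}
$$

In case (a), this reads $\gamma/(2N)\le\gamma\nu_i$. In case (b), the left side is at most $2\sigma R=\gamma/(4N)$, and the right side is at least $\gamma(\nu_i-\sigma R)\ge\gamma/(4N)$.

In the coordinates $\mathbf x_i=(h_i,y_i,z_i)=(\mathbf u_i-\mathbf u^*)/R$, iteration (2) becomes

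$$
\mathbf x_i^+=\Pi_{\mathcal K}[\hat{\mathbf x}_i],\qquad\hat{\mathbf x}_i=\sum_jW_{ij}\mathbf x_j+(0,0,\zeta_i)-\mathbf t_i. \tag{19}
$$

Here $\zeta=b(W)/(2R)$, and $\mathbf t_i=\alpha_i\mathbf s_i/R$ satisfies (18) for every step-size. We measure the distance from the apex by
$$
H=\sum_i(h_i+\gamma\chi_iy_i).
$$
Its $i$th summand lies between $3h_i/4$ and $5h_i/4$, and so is nonnegative.

**Lemma 14.** *Every step of (19) satisfies*

$$
H^+\ge\min\Big\{\tfrac34,\ H-2\gamma^2\phi(W)+\delta\big(\|\zeta\|_1-2N\delta\big)_+\Big\}. \tag{20}
$$

*Proof.* If some $h_i^+=1$, then $H^+\ge3/4$. Assume otherwise, and put $\mathbf n_i=(1,\gamma\chi_i,0)$, so that $H=\sum_i\mathbf n_i^\top\mathbf x_i$.

The constraint $h\le1$ is inactive at $\mathbf x_i^+$. Hence $\mathbf x_i^+-\hat{\mathbf x}_i$ is a nonnegative combination of the inward normals $(\gamma,\pm1,0)$ and $(\delta,0,\pm1)$. The first two have nonnegative inner product with $\mathbf n_i$, and the last two have inner product $\delta$. Thus
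$$
\mathbf n_i^\top(\mathbf x_i^+-\hat{\mathbf x}_i)\ge\delta|z_i^+-\hat z_i|.
$$
By (18), $-\mathbf n_i^\top\mathbf t_i\ge|\mathbf t_i^{(3)}|\ge\delta|\mathbf t_i^{(3)}|$. Adding these two bounds and summing over $i$, we obtain
$$
H^+-\sum_{i,j}W_{ij}\mathbf n_i^\top\mathbf x_j\ge\delta\|z^+-Wz-\zeta\|_1\ge\delta\big(\|\zeta\|_1-2N\delta\big)_+.
$$
The last step uses $\|z^+\|_1\le N\delta$ and $\|Wz\|_1\le\|z\|_1\le N\delta$. Finally, column stochasticity and $|y_j|\le\gamma$ give
$$
\sum_{i,j}W_{ij}\mathbf n_i^\top\mathbf x_j=H+\gamma\sum_{i,j}W_{ij}(\chi_i-\chi_j)y_j\ge H-2\gamma^2\phi(W).
$$
This proves (20). ∎

The step-sizes do not appear in (20). It remains to show that no choice of weights can reduce $H$ quickly.

**Lemma 15.** *For every causal rule, with probability at least $3/4$, we have $H(\tau)\ge1/4$ for all $0\le\tau\le\Gamma$.*

*Proof.* Condition on the seeds of the rule. Define
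$$
\lambda=\frac p{4N\gamma^2}=\frac1{N\rho\delta},\qquad Y=\exp\big(\lambda(\tfrac34-H)_+\big).
$$
By (17), $\lambda\ge8S^{1/3}$. Since $H(0)=N$, we have $Y(0)=1$. Given $\mathcal F_\tau$, put
$$
\phi=\max_k\phi(W^k),\qquad\ell=2\gamma^2\phi,\qquad J=\delta(\rho\phi-2N\delta)_+.
$$
By (20), both graphs give $Y^+\le Ye^{\lambda\ell}$. By (15) and $2R\rho\le\kappa$, at least one graph gives $\|\zeta\|_1\ge\rho\phi$, and therefore $Y^+\le\max\{1,Ye^{\lambda(\ell-J)}\}$. Each graph has conditional probability at least $p$. Using $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$, we obtain
$$
\begin{aligned}
\mathbb E[Y^+\mid\mathcal F_\tau]&\le(1-p)Ye^{\lambda\ell}+p\big(1+Ye^{\lambda(\ell-J)}\big)\\
&\le p+Y\exp\Big(\lambda\ell-\frac p2\min\{1,\lambda J\}\Big).
\end{aligned}
$$
If $\lambda J\ge1$, the exponent is nonpositive, because $\phi\le N$ implies $\lambda\ell\le p/2$. Otherwise, by (16), the exponent is
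$$
\lambda\Big(\ell-\frac{pJ}2\Big)\le\lambda\Big(2\gamma^2\phi-\frac{p\delta\rho\phi}2+pN\delta^2\Big)=\frac\lambda{4\Gamma}.
$$
Consequently,
$$
Z(\tau)=e^{-\lambda\tau/(4\Gamma)}Y(\tau)+p(\Gamma-\tau),\qquad0\le\tau\le\Gamma,
$$
is a nonnegative supermartingale with $Z(0)=1+S/4$. If $H(\tau)<1/4$, then $Z(\tau)\ge e^{\lambda/4}$. By the maximal inequality for nonnegative supermartingales, the probability that this happens for some $\tau\le\Gamma$ is at most $(1+S/4)\exp(-2S^{1/3})$. This expression decreases for $S\ge1$, so it is at most $\frac54e^{-2}<\frac14$. ∎

*Proof of Theorem 9.* The expected number of switches is at most $S/4$. By Markov's inequality and Lemma 15, with probability at least $1/2$ there are at most $S$ switches and $H(\tau)\ge1/4$ throughout.

On this event, $\sum_ih_i(\tau)\ge1/5$ for all $\tau\le\Gamma$. Hence every $\mathbf u$ in the convex hull in (8) has $\mathbf u^{(1)}\ge R/(5N)$. In cases (a) and (b), respectively, this gives
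$$
g(\mathbf u)-g^*\ge\frac\gamma{40N}=\frac{c_0}{40N}\frac{S^{1/4}}{\sqrt\Gamma},\qquad
g(\mathbf u)-g^*\ge\frac{\sigma R^2}{50N}=\frac{c_0^2}{3200N^3}(\sigma\Gamma)^{-1/3}.
$$
These are the required bounds. ∎

Without projection, the agents can undo the effect of imbalance before they take a subgradient step. They do so by forwarding their surplus, an idea used for fixed graphs in imbalance-correcting algorithms such as [14].

*Proof of Theorem 10.* Put $T=N\lceil\theta^{-1}\ln\Gamma\rceil$ and $n=\lfloor\Gamma/(2T+1)\rfloor$. If $n=0$, then $\Gamma\le C\ln\Gamma$ and the initial points suffice. Otherwise, run $n$ epochs. At the start of each epoch, agent $i$ sets $\xi_i=1$. These scalars are updated locally by $\xi^+=W\xi$. An epoch has three phases:

1. For $T$ rounds, use $w_i=1/(2d_i)$ and $\alpha=0$.
2. For $T$ rounds, use $w_i=(1-1/\xi_i)_+/(2d_i)$ and $\alpha=0$.
3. For one round, use $w=0$ and $\alpha=n^{-1/2}$.

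The $\xi_i$ stay positive because $W_{ii}\ge1/2$. Each agent outputs the mean of its $n$ query points in phase 3.

Let $M$ be the product of the matrices in phases 1 and 2. By Lemma 11(a), and because column stochastic matrices do not increase the 1-norm, any two columns of $M$ differ by at most $2/\Gamma$ in that norm.

In phase 2, let $\psi=(\xi-\mathbf 1)_+$. Then $\xi^+=\xi+(P-I)\psi$, so $\psi^+\le P\psi$ entrywise. After $N$ rounds, the new surplus $\psi'$ is therefore bounded by a vector whose sum is $\|\psi\|_1$ and whose entries are all at least $\theta\|\psi\|_1$. Some entry of $\psi'$ is zero, since $\sum_i\xi_i=N$. Thus $\|\psi'\|_1\le(1-\theta)\|\psi\|_1$.

At the end of phase 2, it follows that $\|M\mathbf 1-\mathbf 1\|_1=2\|\psi\|_1\le2N/\Gamma$. Hence every entry of $M$ is within $4/\Gamma$ of $1/N$.

Mixing does not increase $\sum_j\|\mathbf u_j\|$, so the expectation of this sum never exceeds $N(1+\sqrt n)\le2N\sqrt\Gamma$. Therefore $\mathbb ED\le16N/\sqrt\Gamma$ at the start of each phase 3. The mean $\bar{\mathbf u}$ changes only in that phase, where $\bar{\mathbf u}^+=\bar{\mathbf u}-\frac\alpha N\sum_i\mathbf s_i$. Convexity and Lipschitz continuity give
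$$
\mathbb E[\|\bar{\mathbf u}^+-\mathbf u^*\|^2\mid\mathcal F_\tau]\le\|\bar{\mathbf u}-\mathbf u^*\|^2-\frac{2\alpha}N(\Delta-2ND)+\alpha^2.
$$
Summing over the epochs bounds each agent's expected error by $5N/(2\sqrt n)+32N^2/\sqrt\Gamma$. Since $n\ge c\Gamma/\ln\Gamma$, the theorem follows. ∎

## 5. Examples

*Example 16* (failure of recursion (4)). Let $N=3$, and let agents 2 and 3 always send to both other agents. Agent 1 sends to agent 2 in even rounds and to agent 3 in odd rounds. For every $\epsilon>0$, recursion (4) has the periodic solution
$$
w(2k)=\epsilon(5,2,3),\qquad w(2k+1)=\epsilon(5,3,2),\qquad b(\tau)=(-1)^\tau\epsilon(0,4,-4).
$$
The vector $(d_iw_i)_i$ evolves by the matrices $P(\tau)$. By Lemma 11(a), every positive solution therefore approaches the periodic one with $\epsilon=\sum_id_iw_i(0)/15$. In particular, $b(\tau)$ does not tend to zero.

Now take $\mathcal U=[0,1]$, $g_i(u)=\frac12(u-\frac12)^2$, exact gradients, and any step-sizes tending to zero. If all iterates converged to $1/2$, the projection would eventually be inactive, and (2) would force $b(\tau)\to0$. Thus [7, Theorem 6] is false. The gap lies in [7, Lemma 9], which is taken from a fixed-graph argument in [6] that needs $W(\tau)$ to converge.

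*Example 17* (noisy links). Take two agents joined by a fixed bidirectional link. They use any doubly stochastic matrices and nonnegative step-sizes chosen from the history. Each received estimate is corrupted by $\pm(0,0,1/2)$, with independent fair signs.

Use the hard problems with $N=2$, $S=\Gamma$, $p=1/4$, and $\kappa=1/(16\sqrt2)$. Then (19) holds with $\|\zeta\|_1=\phi(W)/(2R)\ge\rho\phi(W)$ in every round, so the proofs of Lemmas 14 and 15 apply. The worst-case errors are again at least $c\Gamma^{-1/4}$ and, for $\Gamma\ge\sigma^{-4}$, at least $c(\sigma\Gamma)^{-1/3}$. Hence no schedule improves the exponents of [9] for general convex sets and bounded zero-mean link noise. We make no such claim for the particular quantizer of [9] on a box.

## 6. Conclusion

The best worst-case error of the weight-balancing projection iteration with $S\ge1$ switches is $\Theta(S^{1/4}/\sqrt\Gamma)$ for convex costs. Under unrestricted switching, the exponents for convex and strongly convex costs are exactly $1/4$ and $1/3$. A local rule attains them, and knowledge of the costs and of the entire past cannot improve them.

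The bounds are sharp in $S$, $\Gamma$, and $\sigma$ in the stated ranges, but not in $N$, since the upper constants involve $(2N)^N$. As is usual for worst-case bounds, the hard problem depends on the horizon. We have not determined the best asymptotic rate on one fixed constraint set, or the strongly convex rate when switches are rare.
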